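# A Short Convergence Proof for Multiple-Path Federated Learning via the Largest Local Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs in federated learning must control how far clients move between aggregations. The usual tool is a lemma on squared client drift, which Huang et al. also use for their multiple-path method FedMP. We replace it with one triangle inequality for the largest gradient on a client's trajectory. This quantity bounds both the drift error and the sampling error. The resulting proof has three short steps and no recursion to solve, and it gives smaller constants and a larger range of learning rates.

The FedMP theorem is false as printed, because of two slips in its derivation. We prove the corrected theorem for every participation level under the original assumptions. We also recover the printed constants under explicit conditions, and give examples showing that some such conditions are necessary.

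## 1 Introduction

In federated learning, several clients train one model while their data stay in place. In FedAvg [2], a random group of clients takes several gradient steps and the server averages the results. Heterogeneous data cause two errors: each client drifts toward its own objective, and the selected group differs from the whole population [3, 5].

Huang et al. [1] proposed FedMP, in which each client's loss combines a local and a global solution path. Their Theorem 1 bounds the average squared gradient norm of the global objective. Like other analyses of local training [3–6], their proof estimates the squared distance between local and global models. Squaring produces cross terms, which must be split and then unrolled or rearranged. Much of the proof is spent on this.

We square only after the local trajectory has been estimated. Our contributions are the following.

- We give a short, self-contained proof of a stronger convergence bound (Theorem 1, proved in Appendix C).
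- We deduce the theorem of [1] with its two slips corrected, and give conditions under which one or both corrections can be omitted (Corollary 1).
- We show that neither correction can be omitted in general, so the printed statement has no unconditional proof. The same examples show that both leading coefficients of our bound are optimal (Section 4).

## 2 Methodology

Section 2.1 describes the iteration, and Section 2.2 introduces the quantity used to analyze it.

### 2.1 Problem Description and Overall Motivation

There are $P\ge2$ clients. Given a path weight $\gamma\ge0$, the client objectives and the global objective on $\mathbb R^d$ are

$$\mathcal L_p=\mathcal L_p^{(l)}+\gamma\mathcal L_p^{(g)},\qquad \mathcal L=\frac1P\sum_{p=1}^P\mathcal L_p .$$

The averages $\mathcal L^{(l)}$ and $\mathcal L^{(g)}$ are defined in the same way.

The analysis in [1] merges $B$ communication rounds of $E$ local steps into one round of $T=EB$ steps. The initial point $\Theta^0$ is fixed. In round $r$, a set $\mathcal C^r$ of $K$ clients is drawn uniformly, independently of the past, and

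$$\Theta^r_{p,0}=\Theta^r,\qquad \Theta^r_{p,e+1}=\Theta^r_{p,e}-\eta\nabla\mathcal L_p(\Theta^r_{p,e}),\qquad \Theta^{r+1}=\frac1K\sum_{p\in\mathcal C^r}\Theta^r_{p,T}. \tag{1}$$

This is the iteration analyzed in [1, Eq. (35)], and all our statements concern it. As in that analysis, gradients are exact, clients have equal weights, and model swapping is represented only by the factor $B$.

**Motivation.** A client can move far only if it meets a large gradient. By smoothness, its gradient can grow much only if it moves far. Applied to the largest gradient of the round, these two observations give a linear inequality that can be solved at once.

### 2.2 The Largest Local Gradient

Fix a round $r$, and define the local trajectory in (1) for every client, whether selected or not. Put

$$v_p=\frac1T\sum_{e=0}^{T-1}\nabla\mathcal L_p(\Theta^r_{p,e}),\qquad m_p=\max_{0\le e<T}\|\nabla\mathcal L_p(\Theta^r_{p,e})\| .$$

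Both quantities are determined by $\Theta^r$, and $\|v_p\|\le m_p$. The server update becomes

$$\Theta^{r+1}=\Theta^r-hG,\qquad h=\eta T,\qquad G=\frac1K\sum_{p\in\mathcal C^r}v_p. \tag{2}$$

## 3 Theoretical Analysis

We use the two assumptions of [1].

**Assumption 1.** *For every $p$, the gradients of $\mathcal L_p^{(l)}$ and $\mathcal L_p^{(g)}$ are Lipschitz with constants $L_1$ and $L_2$, respectively.*

**Assumption 2.** *For every $\Theta$,*

$$\frac1P\sum_p\|\nabla\mathcal L_p^{(l)}(\Theta)-\nabla\mathcal L^{(l)}(\Theta)\|^2\le\delta_L^2,\qquad \frac1P\sum_p\|\nabla\mathcal L_p^{(g)}(\Theta)-\nabla\mathcal L^{(g)}(\Theta)\|^2\le\delta_G^2 .$$

We abbreviate

$$L=L_1+\gamma L_2,\quad x=hL,\quad \sigma^2=2(\delta_L^2+\gamma^2\delta_G^2),\quad \rho=\frac{P-K}{P-1},\quad \nu=\frac\rho K,$$

and, for $R\ge1$,

$$A_R=\frac1R\sum_{r=0}^{R-1}\mathbb E\|\nabla\mathcal L(\Theta^r)\|^2,\qquad D_R=\mathbb E[\mathcal L(\Theta^0)-\mathcal L(\Theta^R)].$$

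**Theorem 1.** *Under Assumptions 1 and 2, if $\eta>0$ and $x<1$, then*

$$(1-c)A_R\le\frac{2D_R}{hR}+c\,\sigma^2,\qquad\text{where}\quad c=\frac{x^2/4+\nu x}{(1-x)^2}. \tag{3}$$

In this notation, the inequality printed in [1, Theorem 1] is

$$A_R\le\frac{D_R}{\mathcal HR}+\mathcal S, \tag{4}$$

where

$$\mathcal H=\frac h2(1-2x-32x^2-64x^3),\qquad \mathcal S=\frac h2(1+2x)(32\rho x^2+2\nu)\sigma^2 .$$

Its derivation divides by $\mathcal H$, so $\mathcal H>0$ is an implicit hypothesis. After the two slips identified in Appendix B.2 are repaired, that derivation gives $\mathcal S^\star/\mathcal H$ in place of $\mathcal S$, where

$$\mathcal S^\star=\frac h2(1+2x)(32x^2+2\nu)\sigma^2 .$$

Part (a) below is therefore the corrected theorem of [1].

**Corollary 1.** *Let Assumptions 1 and 2 hold, and let $\mathcal H>0$.*

*(a) For all $1\le K\le P$,*

$$A_R\le\frac{D_R}{\mathcal HR}+\frac{\mathcal S^\star}{\mathcal H}.$$

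*(b) If $\rho\ge1/120$ or $x^2\le6\nu$, then $\mathcal S^\star$ may be replaced by the printed constant $\mathcal S$.*

*(c) If $c\le2\nu\mathcal H$, then (4) holds exactly as printed. When $K<P$ and $L<1$, this condition holds for all sufficiently small $\eta$.*

*Proof.* Theorem 1 and Corollary 1 are proved in Appendix C. □

Part (b) applies whenever $K\le0.99P$, which includes the choice $K=P/2$ in the experiments of [1]. If $\mathcal L$ is bounded below, taking $x=1/(7\sqrt R)$ in (3) gives $A_R=O(R^{-1/2})$.

## 4 Examples

The examples explain why the statement must be corrected. They are not used in the convergence proof.

### 4.1 Setup

We take $d=1$ and $\Theta^0=0$, and specify the functions $\mathcal L_p$ directly. Suppose they are $\ell$-smooth and their gradients have variance at most $s^2$ across clients. For any $\gamma>0$, the paths $\mathcal L_p^{(l)}=\mathcal L_p/2$ and $\mathcal L_p^{(g)}=\mathcal L_p/(2\gamma)$ then satisfy both assumptions with $L=\ell$ and $\sigma=s$. Both examples allow $B=1$, where no swapping occurs.

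### 4.2 The Divisor $\mathcal H$ Is Needed

Let $K<P$ and $\mathcal L_p(\theta)=L\theta^2/2+b_p\theta$, where the numbers $b_p$ have mean $0$ and mean square $1$. Then $\sigma=1$. With $\lambda=1-(1-\eta L)^T$, iteration (1) gives

$$\Theta^1=-\frac{\lambda}{LK}\sum_{p\in\mathcal C^0}b_p .$$

We have $A_1=0$, and the sampling identity in (8) gives $D_1=-\lambda^2\nu/(2L)$. As $\eta\to0$,

$$\lambda=hL+O(h^2),\qquad \mathcal H=h/2+O(h^2),\qquad \mathcal S=h\nu+O(h^2).$$

Thus (4) asserts that $0\le h\nu(1-L)+O(h^2)$. This is false for every $L>1$ and all sufficiently small $\eta$, so the threshold $1$ in Corollary 1(c) cannot be raised.

For a numerical instance, take $P=2$, $K=E=B=1$, $L=10$ and $\eta=10^{-3}$. The left side of (4) is $0$, and the right side is about $-0.0092$.

In this example, any inequality of the form (3) requires $c\ge\lambda^2\nu/x=\nu x(1+O(x))$. Hence the coefficient of $\nu x$ in Theorem 1 is optimal.

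### 4.3 The Drift Term Cannot Carry the Factor $\rho$

Let $P$ be even, $T\ge2$, $L=1$ and $\mathcal H>0$. Then $x=h<1/7$, as checked in Appendix C. Define

$$\alpha_\pm=\frac1T\sum_{e=0}^{T-1}(1\pm\eta)^e,\qquad a=\frac{\alpha_+-\alpha_-}{\alpha_++\alpha_-}\in(0,1).$$

Choose $\varphi$ with $\varphi'(\theta)=1+\max\{-3x,\min\{\theta,3x\}\}$. Give half of the clients each of the two losses

$$\mathcal L_\pm(\theta)=a\theta\pm\varphi(\theta).$$

Then $\mathcal L(\theta)=a\theta$, and we may take $\sigma=1+3x$. Adding $\frac12\max\{|\theta|-1,0\}^2$ to every loss makes the losses bounded below without changing any calculation that follows.

By the bound on $m_p$ in (6), the local iterates of the first round stay within $hm_p\le2x/(1-x)<3x$ of the origin. In this interval, each step multiplies the gradient of $\mathcal L_\pm$ by $1\mp\eta$. Therefore $v_\pm=(a\pm1)\alpha_\mp$, and the choice of $a$ gives $v_++v_-=0$. Hence $\mathbb E\Theta^1=0$, so

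$$D_1=0,\qquad A_1=a^2>0 .$$

If $K=P$, then $\mathcal S=0$ and the global model never moves. For every $R$, inequality (4) asserts that $a^2\le0$, even after $\mathcal S$ is divided by $\mathcal H$.

The failure also occurs for some $K<P$. For fixed $T$ and small $x$,

$$a^2=\Big(\frac{T-1}{2T}\Big)^2x^2(1+O(x)),\qquad \frac{\mathcal S}{\mathcal H}=(32\rho x^2+2\nu)(1+O(x)).$$

Fix a rational number $0<\rho_0<1/128$. Choose $T$ with $((T-1)/(2T))^2>32\rho_0$, and then choose $x$ sufficiently small. Let $P\to\infty$ through even values for which $K=(1-\rho_0)P$ is an integer. Then $\rho\downarrow\rho_0$ and $\nu\to0$, so eventually $a^2>\mathcal S/\mathcal H$. Thus $1/120$ in Corollary 1(b) cannot be replaced by any number below $1/128$.

Finally, when $K=P$, an inequality of the form (3) requires $c\ge a^2/(a^2+\sigma^2)$. Taking $T$ large and $x$ small shows that the coefficient $1/4$ in Theorem 1 is optimal among constants independent of $T$.

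## 5 Conclusion

The largest local gradient controls both errors of the iteration analyzed for FedMP, and one triangle inequality bounds it. This gives a short proof of the corrected convergence theorem with optimal leading coefficients. Mini-batch noise and the actual movement of swapped models lie outside iteration (1), and we make no claim about them.

## A Related Work

Iteration (1) is FedAvg [2] with exact gradients, and the orders of the terms in (3) are known. The closest result is Theorem 1 of Jhunjhunwala et al. [5], whose error bound contains terms of order $x^2\sigma^2$ and $\nu x\sigma^2$. Their analysis follows FedNova [4]. Karimireddy et al. [3] give earlier nonconvex rates with client sampling, and Khaled et al. [7] treat convex local gradient descent. Wang et al. [6] recently removed the bounded dissimilarity assumption under partial participation.

Trajectories for unselected clients and the completed square in our descent step come from this literature [4–6]. The sampling identity is the classical finite-population formula [11]. Treating a cycle of steps as one gradient step with an unsquared error bound appears in the incremental-gradient analysis of Bertsekas and Tsitsiklis [8]. Lucchetti and Völp [9] give unsquared drift bounds for one federated round, without a convergence result across rounds. Absorbing a maximum into the left side of an inequality is a standard device for differential equations on short intervals. Our contribution is to use that one maximum for both the bias and the sampling error.

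The bias of constant-step FedAvg under full participation is also well known [3, 10]. Section 4.3 adapts its usual cause, unequal client curvatures, to test the constants of [1].

## B Discussions

### B.1 Comparison with Earlier Proofs

The results in [3–6] allow stochastic gradients, so a fair comparison first deletes their noise terms. The squared-drift route then still requires four operations:

1. Expand the squared displacement, or bound it by Cauchy–Schwarz.
2. Split the local gradients using Young's inequality.
3. Unroll a recursion, or sum over the local steps and rearrange.
4. Substitute the drift estimate into separate bounds for the bias and for the second moment of the update.

In [1], this work occupies Lemma 2 and Eq. (39). In [6], the corresponding estimates are Lemmas 6 and 7, which are combined in Lemma 8.

Here the first three operations are replaced by the single line (5). Its maximum bounds $m_p$, and its average bounds the bias. The second moment needs no further estimate on the trajectory, because $\|v_p\|\le m_p$ by definition.

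### B.2 The Two Slips in the Original Derivation

The last inequality of [1, Eq. (39)] bounds

$$\mathbb E\Big[\frac1K\sum_{p\in\mathcal C^r}\|\nabla\mathcal L_p(\Theta^r)-\nabla\mathcal L(\Theta^r)\|^2\Big]$$

by $\rho\sigma^2$. Given $\Theta^r$, this expectation equals the variance over all $P$ clients, so the available bound is $\sigma^2$. Repairing this changes $\mathcal S$ to $\mathcal S^\star$.

The passage from Eq. (43) to Eq. (44) of [1] then divides every term except the last by $\mathcal H$. Repairing this as well gives the inequality in Corollary 1(a).

## C Proof of Theorem 1

By Assumption 1, each $\mathcal L_p$ and their mean $\mathcal L$ are $L$-smooth. Integrating the gradient along a segment gives the usual descent inequality

$$\mathcal L(\Theta+z)\le\mathcal L(\Theta)+\langle\nabla\mathcal L(\Theta),z\rangle+\tfrac L2\|z\|^2 .$$

*Proof of Theorem 1.* Fix a round $r$ and condition on the past. With $v_p$ and $m_p$ as in Section 2.2, write

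$$g_p=\nabla\mathcal L_p(\Theta^r),\qquad g=\nabla\mathcal L(\Theta^r),\qquad v=\frac1P\sum_pv_p,\qquad M=\frac1P\sum_pm_p^2 .$$

Assumption 2 and $\|y+z\|^2\le2\|y\|^2+2\|z\|^2$ give

$$\frac1P\sum_p\|g_p\|^2=\|g\|^2+\frac1P\sum_p\|g_p-g\|^2\le\|g\|^2+\sigma^2 .$$

**Local steps.** Each step of client $p$ has length at most $\eta m_p$. Hence, for $0\le e<T$,

$$\|\nabla\mathcal L_p(\Theta^r_{p,e})-g_p\|\le Le\eta\,m_p=\frac eT\,x\,m_p . \tag{5}$$

Applying (5) at an index attaining $m_p$, and separately averaging it over $e$, gives

$$m_p\le\|g_p\|+xm_p,\qquad \|v_p-g_p\|\le\frac x2m_p . \tag{6}$$

Solve the first inequality for $m_p$. Squaring, averaging over $p$ and using the convexity of $\|\cdot\|^2$, we obtain

$$M\le\frac{\|g\|^2+\sigma^2}{(1-x)^2},\qquad \|v-g\|^2\le\frac{x^2}4M . \tag{7}$$

**Sampling.** A client is selected with probability $K/P$, and a pair of distinct clients with probability $K(K-1)/(P(P-1))$. Equivalently,

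$$\frac{\Pr(p,q\in\mathcal C^r)}{K^2}=\frac{1-\nu}{P^2}+\frac\nu P\,\mathbf 1_{p=q}.$$

Thus $\mathbb EG=v$, and expanding the square gives

$$\mathbb E\|G\|^2=(1-\nu)\|v\|^2+\frac\nu P\sum_p\|v_p\|^2\le\|v\|^2+\nu M . \tag{8}$$

**Descent.** Apply the descent inequality to (2). Using (8), then $x<1$, and then (7), we get

$$\begin{aligned}
\frac2h\,\mathbb E[\mathcal L(\Theta^{r+1})-\mathcal L(\Theta^r)]
&\le-2\langle g,v\rangle+x\|v\|^2+\nu xM\\
&\le-\|g\|^2+\|v-g\|^2+\nu xM\\
&\le-\|g\|^2+c\,(\|g\|^2+\sigma^2).
\end{aligned}$$

Taking total expectations and averaging over $r=0,\dots,R-1$ proves (3). □

It remains to compare constants with those of [1].

*Proof of Corollary 1.* The increasing function $2x+32x^2+64x^3$ equals $386/343$ at $x=1/7$, so $\mathcal H>0$ forces $x<1/7$. Then $(1-x)^{-2}<2$, and hence $c\le x^2/2+2\nu x$. Since $\nu\le1$, it follows that $\mathcal H\le h(1-c)/2$. As $A_R\ge0$, Theorem 1 yields

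$$A_R\le\frac{D_R}{\mathcal HR}+\frac{hc\sigma^2}{2\mathcal H}. \tag{9}$$

(a) The same bound on $c$ gives $hc\sigma^2/2\le\mathcal S^\star$.

(b) For $x<1/7$ we have $(1+2x)(1-x)^2\ge1-3x^2\ge15/16$. Therefore

$$c\le(1+2x)\Big(\frac4{15}x^2+\frac\nu5\Big).$$

The term $4x^2/15$ is at most $32\rho x^2$ if $\rho\ge1/120$, and at most $8\nu/5$ if $x^2\le6\nu$. In either case $hc\sigma^2/2\le\mathcal S$.

(c) If $c\le2\nu\mathcal H$, the last term of (9) is at most $h\nu\sigma^2\le\mathcal S$. When $K<P$, the ratio $c/(2\nu\mathcal H)$ tends to $L$ as $\eta\to0$, which proves the final assertion. □
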